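# Recovery to Any Polynomial Accuracy by Rank-One Tensor Updating with a Loose Nuclear Norm Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the conditional gradient method for tensor completion when its nuclear norm bound is much too large, so that the model no longer determines the missing entries. We show that the iteration finds them nevertheless. Fix an order $N$ and constants $\epsilon,K>0$, and sample the entries of a noiseless $n\times\cdots\times n$ tensor at random, at a rate at most $1-\epsilon$. Assume that the Tucker rank, and the coherence of the entrywise products of the factors, are at most a small power of $n$. With exact rank-one subproblems and $n^{N/2+\epsilon}$ samples, the relative error on the whole tensor falls to $n^{-K}$ with high probability and stays there. For fixed rank this takes $O(\log n)$ iterations. A polynomial-time subroutine gives the same result from $n^{\lceil N/2\rceil+\epsilon}$ samples. With $o(n^{N/2})$ samples the relative error stays near one.**

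***Index Terms*—Frank–Wolfe (conditional gradient) method, implicit regularization, matching pursuit, rank-one tensor, tensor completion.**

## I. Introduction

Tensor completion asks for the missing entries of a low-rank multiway array. Yang, Feng and Suykens [1] minimize the squared error on the observed entries over a tensor nuclear norm ball of radius $\beta$, using the conditional gradient (CG) method [2]. Each iteration adds one rank-one tensor, and earlier factors are never refitted. They report that the recovery error changes little over a wide range of $\beta$ [1, Fig. 2]. The model cannot explain this. Once $\beta$ exceeds the nuclear norm of the truth, any one missing entry can be shifted by the excess without loss of optimality. Any accuracy must then come from the iteration, and we ask how much accuracy the iteration supplies.

The existing analyses of such iterations control the observed entries. They give the sublinear rate of CG [3], monotone decrease provided that every step is a descent step [1], and dimension-dependent linear rates for rank-one pursuit on matrices [4] and tensors [5]. The recovery result in [4] needs a restricted isometry on all low-rank matrices, which entry sampling does not provide. Exact recovery is known for other methods, which minimize the nuclear norm [6] or keep refitting a factorization of known rank [7]–[9]. We do not improve their sample complexity.

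This letter shows that, for noiseless random samples and under the rank and coherence conditions of Theorem 1, the error of CG on the whole tensor drops below any fixed power of $1/n$. For fixed rank the rate is linear and independent of $n$. The result holds for all sufficiently large $\beta$, including $\beta=\infty$, and needs no early stopping, sample splitting or bound on the condition number. The rank-one subproblem is solved either exactly or by a refinement of the subroutine of [1]. We also show that the sample exponent $N/2$ cannot be lowered, and that revealing additional entries can destroy the accuracy.

The iterates depend on the sample discontinuously and their rank keeps growing, so we do not try to follow them. We construct in advance a chain of low-dimensional subspaces and prove that the iterates stay extremely close to it. The subspaces are spanned by tree polynomials in the sampling pattern. Such polynomials, and the moment calculus for them, come from the analysis of message passing algorithms [10], [11]. Their use as approximately invariant subspaces of a greedy method appears to be new.

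Section II fixes notation and assumptions. Section III states and proves the recovery theorem. Section IV shows its limits, and Section V concludes.

## II. Preliminaries on Tensors

We work in $(\mathbb R^n)^{\otimes N}$ with $N\ge2$ fixed. The entrywise product is $\circ$. Contracting $\mathcal A$ with $\mathbf x_i$ in every mode $i\neq j$ gives the vector $\mathcal A(\mathbf x_{-j})$.

**Norms and unfoldings.** The spectral norm $\|\mathcal A\|_2$ is the maximum of $\langle\mathcal A,\mathbf x_1\otimes\cdots\otimes\mathbf x_N\rangle$ over unit vectors. Its dual is the nuclear norm $\|\mathcal A\|_*$. The mode-$j$ unfolding is $A_{(j)}$, and $\mathcal A$ has Tucker rank at most $R$ if every $A_{(j)}$ has rank at most $R$. In that case $\|\mathcal A\|_2\ge R^{-N/2}\|\mathcal A\|_F$. The balanced unfolding has the first $\lceil N/2\rceil$ modes as rows.

**Sampling.** Each index belongs to $\Omega\subset[n]^N$ independently with probability $p$, and $\mathcal A_\Omega$ is $\mathcal A$ with the other entries set to zero. We write
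$$\|\mathcal A\|_\Omega:=p^{-1/2}\|\mathcal A_\Omega\|_F,\qquad \Xi:=p^{-1}\mathbf 1_\Omega-\mathbf 1,$$
so that $p^{-1}\mathcal A_\Omega=\mathcal A+\Xi\circ\mathcal A$.

**Coherence.** A vector $\mathbf f\in\mathbb R^n$ is *$\mu$-flat* if $\|\mathbf f\|_\infty\le\mu\|\mathbf f\|/\sqrt n$. A subspace is $\mu$-flat if all its vectors are. Let $\mathcal B\ne0$ be the unknown tensor, fixed before $\Omega$ is drawn. Let $U_j$ be the column space of $B_{(j)}$, and put
$$U_j^{(2)}:=\operatorname{span}\{\mathbf u\circ\mathbf u':\mathbf u,\mathbf u'\in U_j\}.$$

*Assumption 1:* For every $j$, $\dim U_j\le r$ and $U_j^{(2)}$ is $\mu$-flat. Here $r\ge2$ and $\mu\ge1$.

Then $U_j$ is $\mu$-flat too, because $\|\mathbf u\|_\infty^2\le\mu\|\mathbf u\circ\mathbf u\|/\sqrt n\le\mu\|\mathbf u\|_\infty\|\mathbf u\|/\sqrt n$. For rank-one tensors the assumption follows from ordinary incoherence. For higher rank it is a stronger condition.

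For fixed $r$, it holds with $\mu=O(1)$ if the factors are fixed continuous functions sampled at the points $i/n$. It also holds with high probability if the rows of the factor matrices are i.i.d. from a fixed bounded law, or from a Gaussian law with $\mu=O(\log n)$. Indeed, in these cases the empirical mean square of each quadratic form in the rows converges, and a form with limit zero vanishes on all rows.

## III. Recovery by Rank-One Updating

The model of [1] is
$$\min_{\mathcal X}\ \tfrac12\|\mathcal X_\Omega-\mathcal B_\Omega\|_F^2\quad\text{s.t. }\|\mathcal X\|_*\le\beta. \tag{1}$$
We write its CG iteration with the step rescaled by $\beta$.

**Algorithm 1** (RoTu [1]). Set $\mathcal X^{(0)}=0$. While $\mathcal G^{(k)}:=p^{-1}(\mathcal B-\mathcal X^{(k)})_\Omega\ne0$:

1) Select $\mathcal W^{(k)}=\mathbf x_1^{(k)}\otimes\cdots\otimes\mathbf x_N^{(k)}$ with unit factors, and put $\sigma_k:=\langle\mathcal G^{(k)},\mathcal W^{(k)}\rangle$.
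2) Put $\mathcal H^{(k)}:=\mathcal W^{(k)}-\mathcal X^{(k)}/\beta$ and $\mathcal X^{(k+1)}:=\mathcal X^{(k)}+a_k\mathcal H^{(k)}$, where
$$a_k:=\min\big\{\beta,\ |\langle\mathcal G^{(k)},\mathcal H^{(k)}\rangle|/\|\mathcal H^{(k)}\|_\Omega^2\big\}.$$

The stepsize of [1] is $a_k/\beta$. The factor $p$ cancels, so it need not be known. The case $\beta=\infty$ is higher order matching pursuit [5]. If the loop ends, we continue the sequence as a constant.

### A. Solving the Subproblem

Exact CG chooses $\mathcal W^{(k)}$ with $\sigma_k=\|\mathcal G^{(k)}\|_2$, which is NP-hard for $N\ge3$ [12]. The following is the approximation of [1], written for any order.

**Subroutine 1** $\mathrm{Bisect}(\mathcal A)$

1) If $\mathcal A$ is a vector, return it normalized.
2) Fold a leading left singular vector of the balanced unfolding of $\mathcal A$ into a tensor $\mathcal U$, and compute $\mathrm{Bisect}(\mathcal U)$.
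3) Contract $\mathcal A$ with the resulting vectors to get a tensor $\mathcal Y$, and compute $\mathrm{Bisect}(\mathcal Y)$. Return both lists of vectors.

We refine its output by the higher order power method [13]. Such refinements are also suggested in [1], [5].

**Subroutine 2** (tolerance $\zeta>0$)

1) Among $\mathrm{Bisect}(\mathcal G^{(k)})$, the tensors $\pm\mathcal W^{(l)}$ with $l<k$, and the signed coordinate tensors, take the one with the largest value $\sigma_k$.
2) While (2) below fails for some $j$, replace $\mathbf x_j$ by the normalized vector $\mathcal G^{(k)}(\mathbf x_{-j})$.

The output satisfies
$$\|\mathcal G^{(k)}(\mathbf x_{-j})-\sigma_k\mathbf x_j\|\le\zeta\sigma_k\quad\text{for all }j, \tag{2}$$
$$\sigma_k\ge\max_{l<k}|\langle\mathcal G^{(k)},\mathcal W^{(l)}\rangle|,\qquad\sigma_k\ge\|\mathcal G^{(k)}\|_F/\sqrt{|\Omega|}. \tag{3}$$
Each replacement multiplies $\sigma_k$ by at least $\sqrt{1+\zeta^2}$, so for $\zeta\le1$ there are $O(\zeta^{-2}\log n)$ of them. An exact maximizer satisfies (2) with $\zeta=0$, and (3).

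We treat two cases together.

- **Case (a):** the subproblem is solved exactly. Put $\nu:=N/2$ and $\|\cdot\|_\diamond:=\|\cdot\|_2$.
- **Case (b):** Subroutine 2 is used. Put $\nu:=\lceil N/2\rceil$, and let $\|\cdot\|_\diamond$ be the spectral norm of the balanced unfolding.

In both cases $\|\cdot\|_2\le\|\cdot\|_\diamond\le\|\cdot\|_F$.

*Proposition 1:* There is $b=b(N)$ with the following property. If $\mathcal A_0$ has Tucker rank at most $R\ge2$ and $\|\mathcal G^{(k)}-\mathcal A_0\|_\diamond\le R^{-b}\|\mathcal A_0\|_F$, then $\sigma_k\ge R^{-b}\|\mathcal A_0\|_F$.

*Proof:* Let $\|\mathcal A_0\|_F=1$. In case (a), $\sigma_k\ge R^{-N/2}-R^{-b}\ge R^{-N}$ for $b\ge N$.

In case (b) we prove the bound for the value of $\mathrm{Bisect}(\mathcal A)$, where $\mathcal A=\mathcal G^{(k)}$, by induction on the order $m$. For $m=1$ take $b=1$. Suppose that $b'$ works for all smaller orders, and put $b=m+2b'+2$.

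The balanced unfolding of $\mathcal A$ has leading singular value $s\ge R^{-m/2}-R^{-b}\ge R^{-m}$. Let $\mathbf v$ be the right singular vector paired with $\mathcal U$, and let $\mathcal U_0$ be the contraction of $\mathcal A_0$ with $\mathbf v/s$. Then $\mathcal U_0$ has Tucker rank at most $R$, and $\|\mathcal U-\mathcal U_0\|_F\le R^{-2b'-2}$. Hence $\|\mathcal U_0\|_F\ge1/R$, and by induction $\mathrm{Bisect}(\mathcal U)$ has value at least $R^{-b'-1}$. It follows that
$$\|\mathcal Y\|_F\ge\langle\mathcal Y,\mathbf v\rangle\ge R^{-m-b'-1}.$$
The corresponding contraction $\mathcal Y_0$ of $\mathcal A_0$ has Tucker rank at most $R$ and satisfies $\|\mathcal Y-\mathcal Y_0\|_F\le R^{-b}$. Thus $\|\mathcal Y_0\|_F\ge R^{-m-b'-2}$. By induction $\mathrm{Bisect}(\mathcal Y)$ has value at least $R^{-b'}\|\mathcal Y_0\|_F\ge R^{-b}$, and this is the value of $\mathrm{Bisect}(\mathcal A)$. ■

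### B. The Recovery Theorem

*Theorem 1:* For every $N\ge2$, $0<\epsilon<1$ and $K\ge1$ there is $C=C(N,\epsilon,K)$ such that the following holds. Let $n\ge C$, let Assumption 1 hold with $r\mu\le n^{1/C}$, and let
$$pn^N\ge n^{\nu+\epsilon},\qquad p\le1-\epsilon.$$
In case (b) let $\zeta\le n^{-C}$. Then, with probability at least $1-n^{-1/2}$, for every $\beta\in[\,r^{b+8}\|\mathcal B\|_F,\infty]$ Algorithm 1 satisfies
$$\|\mathcal X^{(k)}-\mathcal B\|_F\le\max\{2e^{-k/r^C},\ n^{-K}\}\,\|\mathcal B\|_F\quad\text{for all }k\ge0. \tag{4}$$
Moreover, every $\mathcal H^{(k)}$ is a descent direction, and $\mathcal X^{(k)}$ converges to a tensor that agrees with $\mathcal B$ on $\Omega$.

*Remark 1:* Suppose also that $\mathcal B$ has integer entries and $\|\mathcal B\|_F\le n^{K-1}$. Then rounding $\mathcal X^{(k)}$ gives $\mathcal B$ exactly for every $k\ge r^C\ln(2n^K)$.

We begin with a deterministic estimate of a kind that is standard for greedy methods. Put
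$$\mathcal E^{(k)}:=\mathcal B-\mathcal X^{(k)},\qquad\rho_k:=\|\mathcal E^{(k)}\|_\Omega,\qquad L_k:=\sum_{l<k}a_l.$$
The update rule gives
$$\mathcal X^{(k)}=\sum_{l<k}c_l\mathcal W^{(l)}\quad\text{with }0\le c_l\le a_l. \tag{5}$$

*Lemma 1:* Suppose that (3) holds, $\mathcal G^{(k)}\ne0$ and $L_k\le\beta/10$. Then $\|\mathcal H^{(k)}\|_F\le1.1$, $\ 0.9\sigma_k\le\langle\mathcal G^{(k)},\mathcal H^{(k)}\rangle\le1.1\sigma_k$, and
$$\rho_k^2-\rho_{k+1}^2\ge0.9a_k\sigma_k,\qquad a_k\le3\frac{\rho_k}{\sigma_k}(\rho_k-\rho_{k+1}),\qquad\frac{\rho_k}{\sigma_k}\le\sqrt{p|\Omega|}. \tag{6}$$

*Proof:* By (3) and (5), $\|\mathcal X^{(k)}\|_F\le L_k$ and $|\langle\mathcal G^{(k)},\mathcal X^{(k)}\rangle|\le L_k\sigma_k$. This gives the first two claims. With $g=\langle\mathcal G^{(k)},\mathcal H^{(k)}\rangle$ we have
$$\rho_{k+1}^2=\rho_k^2-2a_kg+a_k^2\|\mathcal H^{(k)}\|_\Omega^2\le\rho_k^2-a_kg.$$
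This proves the first inequality in (6), and the second follows from it. The third follows from (3), since $\|\mathcal G^{(k)}\|_F=\rho_k/\sqrt p$. ■

### C. Subspaces Generated by the Sample

In this subsection and the next we assume the hypotheses of Theorem 1. The letter $c$ denotes positive constants that depend only on $N,\epsilon,K$ and may change from line to line. The constant $C$ is chosen last, so that finitely many inequalities of the form $(r\mu\log n)^{c_1}\le n^{c_2}$ hold. In particular $p(1-p)n^{N-1}\ge1$.

The next bound is of a known type [14], [15]. We include a short proof.

*Lemma 2:* With probability at least $1-1/n$, $\|\Xi\|_\diamond\le n^{N/2-\epsilon/3}$.

*Proof:* In case (b), the matrix Bernstein inequality [16] gives $\|p\Xi\|_\diamond\le c\sqrt{pn^\nu\log n}$, which suffices.

In case (a), call a vector *simple* if for some $m$ it has $m$ nonzero entries, each equal to $\pm m^{-1/2}$. Sorting the entries by magnitude writes any unit vector as a nonnegative combination of simple vectors of total weight at most $\sqrt{1+\ln n}$.

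Consider a product $\mathcal W$ of simple vectors whose support sizes have maximum $m$ and product $M$. There are at most $(2n+1)^{Nm}$ such products for each $m$. By Bernstein's inequality and a union bound, all of them satisfy
$$|\langle p\Xi,\mathcal W\rangle|\le c\sqrt{pn\log n}+cm\log n/\sqrt M.$$
By Chernoff's bound, every fiber of $p\Xi$ has $\ell_1$ norm at most $\Delta:=c(np+\log n)$. Hence also $|\langle p\Xi,\mathcal W\rangle|\le\Delta\sqrt M/m$. The smaller of the two bounds is at most $c\sqrt{\Delta\log n}$. Thus $\|p\Xi\|_2\le c(\log n)^{(N+1)/2}\sqrt\Delta$, and the claim follows from $p\ge n^{\epsilon-N/2}$. ■

*Proposition 2:* Fix an integer $S$ depending only on $N,\epsilon,K$, and put $\kappa:=n^{\epsilon/(24N)}$. There are subspaces $U_j=V_j^0\subset V_j^1\subset\cdots\subset V_j^S$, depending on $\Omega$, of dimension at most $R=r^c$, with the following properties. Write $\mathbb V^s:=V_1^s\otimes\cdots\otimes V_N^s$.

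1) If $s<S$, $\mathcal A\in\mathbb V^s$ and $\mathbf y_i\in V_i^s$ for $i\ne j$, then $(\Xi\circ\mathcal A)(\mathbf y_{-j})\in V_j^{s+1}$.
2) With probability at least $1-\frac12n^{-1/2}$, every $V_j^S$ is $\kappa$-flat, and so is every vector $\Xi\big((\mathbf f_i\circ\mathbf y_i)_{i\ne j}\big)$ with $\mathbf f_i,\mathbf y_i\in V_i^S$.

*Proof:* **Construction.** Consider hypergraphs whose vertices lie in $N$ parts and whose edges have one vertex in each part. A connected one with $d$ edges has at most $1+(N-1)d$ vertices. We call it a *tree* if equality holds.

Fix orthogonal bases of all $U_j$ and $U_j^{(2)}$, with each basis vector of norm $\sqrt n$. Their entries are bounded by $\mu$. A *labeled tree of type $j$* has a root in part $j$, labeled by a basis vector of $U_j$. Every other vertex $v$, in part $i$ say, is labeled by a basis vector $\mathbf h_v$ of $U_i^{(2)}$. We identify isomorphic labeled trees. For $e\in[n]^N$ put
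$$z_e:=\frac{\mathbf 1_{e\in\Omega}-p}{\sqrt{p(1-p)n^{N-1}}},$$
and for a labeled tree $T$ define
$$\mathbf f_T(i):=\sum_{\phi:\ \phi(\mathrm{root})=i}\ \prod_{v}\mathbf h_v(\phi(v))\prod_{e\in T}z_{\phi(e)}.$$
Here $\phi$ runs over all maps from the vertices to $[n]$, with different parts regarded as mapped to disjoint copies of $[n]$.

Let $d_0=0$ and $d_{s+1}=(2N-1)d_s+1$. Let $V_j^s$ be the span of the $\mathbf f_T$ of type $j$ with at most $d_s$ edges. For $s\le S+1$ there are at most $r^c$ such trees.

For Part 1), by linearity we may take $\mathcal A=\mathbf f_1\otimes\cdots\otimes\mathbf f_N$ and assume that all $\mathbf f_i,\mathbf y_i$ are tree vectors. Then
$$(\Xi\circ\mathcal A)(\mathbf y_{-j})=\mathbf f_j\circ\Xi\big((\mathbf f_i\circ\mathbf y_i)_{i\ne j}\big). \tag{7}$$
The product $\mathbf f_i\circ\mathbf y_i$ glues two trees at their roots, and the label of the glued vertex lies in $U_i^{(2)}$. Since $\Xi$ is a multiple of $z$, the operation (7) joins these $N-1$ vertices and the root of $\mathbf f_j$ by one new edge. The resulting tree has at most $d_{s+1}$ edges, which proves Part 1).

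**Moments.** We have $\mathbb Ez_e=0$, $\mathbb Ez_e^2=n^{1-N}$ and $|z_e|\le1$. So a monomial in $d$ distinct variables has expectation at most $n^{(1-N)d}$ in absolute value.

Let $T$ be a tree of bounded size with arbitrary labels bounded by $\mu^c$, and put $m_T:=n^{-1}\sum_i\mathbf f_T(i)$. The image of $\phi$ is connected, so at most $cn^{1+(N-1)d}$ maps have exactly $d$ distinct image edges. This bounds $\mathbb Em_T$.

The terms of two maps are independent unless their images share an edge. In that case the union of the images is connected. If it has $d$ edges, the covariance is at most $2\mu^cn^{(1-N)d}$, and there are at most $cn^{1+(N-1)d}$ such pairs. Hence
$$|\mathbb Em_T|\le(r\mu)^c,\qquad\operatorname{Var}m_T\le(r\mu)^c/n. \tag{8}$$
Entrywise products of tree vectors are again of this form.

Now fix $j$ and the family of labeled trees of type $j$ with at most $d_{S+1}$ edges. Apply (8) to the $q$-th entrywise power of $\mathbf f_T$, for a fixed even $q\ge96N/\epsilon$. By Markov's inequality, with probability at least $1-1/n$,
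$$\max_T\|\mathbf f_T\|_\infty\le(r\mu)^cn^{2/q}. \tag{9}$$

**The Gram matrix.** Put $\Gamma_{TT'}:=\langle\mathbf f_T,\mathbf f_{T'}\rangle/n$, and for a random vector put $\|\mathbf f\|_{\mathbb E}^2:=\mathbb E\|\mathbf f\|^2/n$. The monomials $z_F=\prod_{e\in F}z_e$, $F\subset[n]^N$, form an orthogonal basis of the functions of $\Omega$. Let $\Pi_d$ be the orthogonal projection that keeps, in each coordinate, only those $z_F$ for which $F$ is a tree with $d$ edges.

If $T$ has fewer than $d$ edges, then $\Pi_d\mathbf f_T=0$. If $T$ has exactly $d$ edges, then $\Pi_d\mathbf f_T$ is the part of $\mathbf f_T$ with $\phi$ injective, by counting vertices. For two trees with $d$ edges and $w=1+(N-1)d$ vertices we therefore get
$$\frac1n\mathbb E\langle\Pi_d\mathbf f_T,\Pi_d\mathbf f_{T'}\rangle=\sum_\psi n^{-w}\sum_{\phi\text{ injective}}\ \prod_v\mathbf h_v(\phi(v))\,\mathbf h'_{\psi(v)}(\phi(v)),$$
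where $\psi$ runs over the isomorphisms of the unlabeled trees that preserve root and parts.

Dropping injectivity changes the right side by at most $(r\mu)^c/n$. The sum over $\phi$ then factors, and by orthogonality of the labels the total is the number of label-preserving isomorphisms. This number is zero for $T\ne T'$ and at least one for $T=T'$. So the expected Gram matrix of the vectors $\Pi_d\mathbf f_T$ is at least $I/4$.

Let $\mathbf f=\sum_T\gamma_T\mathbf f_T$ with deterministic coefficients, and let $\gamma^{(d)}$ collect the coefficients of trees with $d$ edges. By the above and (8),
$$\|\mathbf f\|_{\mathbb E}\ge\|\Pi_d\mathbf f\|_{\mathbb E}\ge\tfrac12\|\gamma^{(d)}\|-(r\mu)^c\sum_{d'>d}\|\gamma^{(d')}\|.$$
Downward induction on $d$ gives $\|\gamma\|\le(r\mu)^c\|\mathbf f\|_{\mathbb E}$, that is, $\mathbb E\Gamma\succeq(r\mu)^{-c}I$. By (8) and Chebyshev's inequality, $\Gamma\succeq(r\mu)^{-c}I$ with probability at least $1-(r\mu)^c/n$.

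On this event and (9), every $\mathbf f$ in the span satisfies
$$\|\mathbf f\|_\infty\le(r\mu)^cn^{2/q}\|\mathbf f\|/\sqrt n\le\kappa\|\mathbf f\|/\sqrt n.$$
So $V_j^S$ is $\kappa$-flat. The remaining vectors in Part 2) are combinations of trees with at most $d_{S+1}$ edges whose root is labeled by the all-ones vector. The same argument applies to that family. ■

*Lemma 3:* Put $\delta:=n^{-\epsilon/4}$. On the events of Lemma 2 and Proposition 2, every $\mathcal A\in\mathbb V^S$ satisfies
$$\|\Xi\circ\mathcal A\|_\diamond\le\delta\|\mathcal A\|_F,\qquad\big|\|\mathcal A\|_\Omega-\|\mathcal A\|_F\big|\le\delta\|\mathcal A\|_F. \tag{10}$$
If instead $\mathcal A$ lies in the space obtained from $\mathbb V^S$ by replacing one factor $V_l^S$ with $\mathbb R^n$, and $\mathbf y_i\in V_i^S$ have norm at most one, then
$$\|(\Xi\circ\mathcal A)(\mathbf y_{-j})\|\le\delta\|\mathcal A\|_F\quad\text{for all }j. \tag{11}$$

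*Proof:* Expand $\mathcal A$ in orthonormal bases of the $V_i^S$, leaving mode $l$ unexpanded in the second case. This writes $\mathcal A$ as a sum of terms $\mathbf f_1\otimes\cdots\otimes\mathbf f_N$ whose norms sum to at most $R^{N/2}\|\mathcal A\|_F$. Note that $R^N\kappa^Nn^{-\epsilon/3}\le\delta$.

Entrywise multiplication by such a term is a diagonal scaling in each mode, so it multiplies $\|\Xi\|_\diamond$ by at most $\prod_i\|\mathbf f_i\|_\infty$. For $\mathcal A\in\mathbb V^S$ this gives $\|\Xi\circ\mathcal A\|_\diamond\le R^{-N/2}\delta\|\mathcal A\|_F$. Since $\|\mathcal A\|_\Omega^2-\|\mathcal A\|_F^2=\langle\Xi\circ\mathcal A,\mathcal A\rangle$ and $\|\mathcal A\|_*\le R^{N/2}\|\mathcal A\|_F$, both parts of (10) follow.

For (11), use (7) and put $\mathbf w=\Xi((\mathbf f_i\circ\mathbf y_i)_{i\ne j})$. As each $\mathbf y_i$ is $\kappa$-flat,
$$\|\mathbf w\|\le\kappa^{N-1}n^{1/2-\epsilon/3}\prod_{i\ne j}\|\mathbf f_i\|.$$
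If $l\ne j$, then $\mathbf f_j$ is $\kappa$-flat. If $l=j$, then $\mathbf w$ is $\kappa$-flat. Either way $\|\mathbf f_j\circ\mathbf w\|\le\kappa\|\mathbf f_j\|\|\mathbf w\|/\sqrt n$. Summing over the terms proves (11). ■

### D. Proof of Theorem 1

Let $\|\mathcal B\|_F=1$ and $\eta:=\sqrt\delta$. Choose an integer $J$ with $\eta^J\le n^{-K-N}$, and then an integer $S\ge3(J+2+8N/\epsilon)$. Both depend only on $N,\epsilon,K$, and
$$p^{-1}\eta^{S/3}\le\eta^{J+2}. \tag{12}$$
Put $\theta:=\eta^{2S/3}$. We may assume $\zeta\le\eta^{S+3}$. We work on the events of Lemma 3, and the rest of the proof is deterministic.

Let $Q_j^s$ be the projection onto $(V_j^s)^\perp$, acting on vectors or on mode $j$ of a tensor. Let $P^s:=\prod_j(I-Q_j^s)$ be the projection onto $\mathbb V^s$. For any $\mathcal A$ we have $\|\mathcal A-P^s\mathcal A\|_F\le\sum_j\|Q_j^s\mathcal A\|_F$, and (10) gives
$$\big|\|\mathcal A\|_\Omega-\|\mathcal A\|_F\big|\le\delta\|\mathcal A\|_F+2p^{-1/2}\|\mathcal A-P^S\mathcal A\|_F. \tag{13}$$
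In particular $\rho_0\le1+\delta$.

Let $k^*$ be the first index with $\rho_k<\eta^J$. We prove by induction that, for all $k\le k^*$,

- (i) $\|Q_j^s\mathcal E^{(k)}\|_F\le\eta^{s+1}$ for all $j$ and $0\le s\le S$;
- (ii) $\|Q_j^S\mathbf x_j^{(l)}\|\le\theta$ for all $j$ and $l<k$;
- (iii) $\rho_k\le\rho_0\exp(-kR^{-2b}/12)$;
- (iv) $L_k\le13r^b$.

These hold at $k=0$, since $\mathcal B\in\mathbb V^0$. Assume them up to some $k<k^*$, and drop the index $k$. By (iv), Lemma 1 applies.

**Step 1: The selected value is large.** By (i), (12) and (13),
$$\big|\rho-\|\mathcal E\|_F\big|\le\delta\|\mathcal E\|_F+\eta^{J+1}. \tag{14}$$
As $\rho\ge\eta^J$, both $\|\mathcal E\|_F$ and $\|P^S\mathcal E\|_F$ lie between $0.9\rho$ and $1.1\rho$. Next,
$$\mathcal G-P^S\mathcal E=\Xi\circ P^S\mathcal E+p^{-1}(\mathcal E-P^S\mathcal E)_\Omega,$$
so $\|\mathcal G-P^S\mathcal E\|_\diamond\le\eta\rho$ by (10), (i) and (12). Proposition 1 now yields
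$$R^{-b}\rho/2\le\sigma\le2\rho\le4. \tag{15}$$
If $\rho\ge\sqrt\eta$, then (i) with $s=0$ gives $\|\mathcal G-P^0\mathcal E\|_\diamond\le2N\sqrt\eta\,\rho$. In that case Proposition 1, applied with rank $r$, gives the better bound
$$\sigma\ge r^{-b}\rho/2. \tag{16}$$

**Step 2: The new factors are close to the chain.** Define
$$\mathbf g_j:=\sigma\mathbf x_j-\mathcal E(\mathbf x_{-j}),\qquad\tau_s:=\max_j\|Q_j^s\mathbf g_j\|,$$
$$\omega:=\zeta\sigma+\max_j\big\|(\Xi\circ(\mathcal E-P^S\mathcal E))(\mathbf x_{-j})\big\|.$$
By (2), $\mathbf g_j$ is within $\omega$ of $(\Xi\circ P^S\mathcal E)(\mathbf x_{-j})$. Hence $\tau_0\le\omega+3\delta$. By (i),
$$\sigma\|Q_j^s\mathbf x_j\|\le\eta^{s+1}+\tau_s. \tag{17}$$

Let $s<S$ and $\mathbf y_i=(I-Q_i^s)\mathbf x_i$. By Proposition 2, $(\Xi\circ P^s\mathcal E)(\mathbf y_{-j})\in V_j^{s+1}$. We pass from $(\Xi\circ P^S\mathcal E)(\mathbf x_{-j})$ to this vector by replacing $P^S\mathcal E$ with $P^s\mathcal E$, and then each $\mathbf x_i$ with $\mathbf y_i$. Using (10), (i), (17) and $\|\mathcal E\|_F/\sigma\le3R^b$, we obtain
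$$\begin{aligned}\tau_{s+1}&\le\omega+N\delta\eta^{s+1}+3NR^b\delta(\eta^{s+1}+\tau_s)\\&\le\omega+4NR^b\delta\eta^{s+1}+\eta\tau_s/2.\end{aligned}$$
With $\Lambda:=8NR^b$, induction on $s$ gives
$$\tau_s\le2\omega+\Lambda\delta\eta^s\qquad(0\le s\le S). \tag{18}$$

We bound $\omega$ twice. First, the entries of $\Xi$ are at most $1/p$ in absolute value, so $\omega\le(N+1)p^{-1}\eta^{S+1}$. By (17) and (18), $\sigma\|Q_j^S\mathbf x_j\|\le p^{-1}\eta^S$. Since $\sigma\ge\eta^{J+1}$ by (15), inequality (12) gives $\|Q_j^S\mathbf x_j\|\le\theta$. This proves (ii) at $k+1$.

The second bound removes the factor $p^{-1}$, which would otherwise compound from one iteration to the next. Write
$$\mathcal E-P^S\mathcal E=\sum_l\mathcal E_l+\mathcal E',\qquad\mathcal E_l:=Q_l^S\prod_{i\ne l}(I-Q_i^S)\,\mathcal E,$$
where $\mathcal E'$ collects the terms with at least two factors $Q_i^S$. These projections annihilate $\mathcal B$, so (5) and (ii) give $\|\mathcal E'\|_F\le2^NL_k\theta^2$. Also $\|\mathcal E_l\|_F\le\eta^{S+1}$.

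In $(\Xi\circ\mathcal E_l)(\mathbf x_{-j})$, replace each $\mathbf x_i$ by $(I-Q_i^S)\mathbf x_i$. This costs at most $Np^{-1}\theta\eta^{S+1}$, and (11) applies to what remains. Therefore
$$\omega\le4\eta^{S+3}+N\delta\eta^{S+1}+N^2p^{-1}\theta\eta^{S+1}+2^Np^{-1}L_k\theta^2.$$
By (12) and (iv), each term is at most $cr^b\eta^{S+3}$. So $\omega\le\delta\eta^S$, and (18) becomes
$$\tau_s\le2\Lambda\delta\eta^s. \tag{19}$$

**Step 3: The stepsize.** Since $\|\mathcal W-P^S\mathcal W\|_F\le N\theta$, (13) gives $|\|\mathcal W\|_\Omega-1|\le0.01$. Also $\|\mathcal X\|_\Omega\le\rho_0+\rho\le3$ and $\beta\ge256$. Thus $0.96\le\|\mathcal H\|_\Omega\le1.04$, and Lemma 1 gives
$$0.8\sigma\le a\le1.2\sigma. \tag{20}$$
By (6) and (15), $\rho_{k+1}^2\le(1-R^{-2b}/6)\rho_k^2$. This is (iii) at $k+1$.

For (iv), sum the second inequality of (6) over the steps so far. Use (16) for the steps with $\rho_l\ge\sqrt\eta$, and (15) for the others. We get
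$$L_{k+1}\le6r^b\rho_0+6R^b\sqrt\eta\le13r^b.$$

**Step 4: Components outside the chain are not amplified.** Fix $j$ and $s$. Let $M$ and $M^+$ be the mode-$j$ unfoldings of $Q_j^s\mathcal E^{(k)}$ and $Q_j^s\mathcal E^{(k+1)}$, and let $\mathbf w:=\bigotimes_{i\ne j}\mathbf x_i$. We have $Q_j^s\mathcal X=-Q_j^s\mathcal E$ and $\sigma Q_j^s\mathbf x_j=M\mathbf w+Q_j^s\mathbf g_j$. Hence
$$M^+=M\Big[\Big(1-\frac a\beta\Big)I-\frac a\sigma\mathbf w\mathbf w^\top\Big]-\frac a\sigma(Q_j^s\mathbf g_j)\mathbf w^\top.$$
By (20), the symmetric matrix in brackets has all its eigenvalues in $[-1,1]$. With (19),
$$\|M^+\|_F\le\|M\|_F+3\Lambda\delta\eta^s.$$
The same inequality held at every earlier step. By (iii) and $\rho_k\ge\eta^J$, we have $k+1\le r^c\log n$. Therefore
$$\|M^+\|_F\le3\Lambda r^c(\log n)\,\eta^{s+2}\le\eta^{s+1}.$$
This proves (i) at $k+1$ and completes the induction. In particular $k^*$ is finite, and (iii) with (14) gives (4) for $k<k^*$.

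**Step 5: All later iterations.** Inequality (14) also holds at $k^*$, so $\|\mathcal E^{(k^*)}\|_F\le2\eta^J$. From then on we use only $\rho_k/\sigma_k\le n^{N/2}$. By (6) and induction on $k$,
$$\sum_{l=k^*}^ka_l\le3n^{N/2}\eta^J\le3n^{-K-1},$$
and $L_{k+1}\le14r^b\le\beta/10$, so Lemma 1 continues to apply. All directions are therefore descent directions, and the iterates converge. For $k\ge k^*$,
$$\|\mathcal E^{(k)}\|_F\le2\eta^J+4n^{-K-1}\le n^{-K}.$$
Finally, $a_k\ge\min\{\beta,p\sigma_k/2\}$ and $a_k\to0$. Thus $\sigma_k\to0$ and $\rho_k\to0$. ■

## IV. Limits of the Guarantee

The exponent $N/2$ in case (a) cannot be lowered. The same is true in case (b) when $N$ is even.

*Proposition 3:* Let $\mathcal B\ne0$ be any tensor, let $\beta\ge\|\mathcal B\|_F$, and let $pn^N=qn^{N/2}$ with $q\le10^{-3}$. In either case (a) or case (b), with probability at least $1-\sqrt q$,
$$\|\mathcal X^{(k)}-\mathcal B\|_F\ge(1-3\sqrt q)\|\mathcal B\|_F\quad\text{for all }k.$$

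*Proof:* By the Cauchy–Schwarz inequality, $\mathbb E[\sqrt{|\Omega|}\,\|\mathcal B_\Omega\|_F]\le q\|\mathcal B\|_F$. So with probability at least $1-\sqrt q$ the quantity in brackets is at most $\sqrt q\|\mathcal B\|_F$. On this event, (6) and induction on $k$ give
$$L_k\le3\sqrt{p|\Omega|}\,\rho_0\le3\sqrt q\|\mathcal B\|_F\le\beta/10.$$
By (5), $\|\mathcal X^{(k)}\|_F\le L_k$. ■

The accuracy in Theorem 1 also depends on the sample being random, and not only on its size or its spectral gap.

*Example 1:* Let $N=2$, $\beta=\infty$ and $n$ be even, and solve the subproblems exactly. Let $\mathcal B$ be the all-ones matrix, and observe everything except the second half of the first row.

Split the rows into $\{2,\dots,n\}$ and $\{1\}$, and the columns into two halves. All iterates are constant on the four blocks. In the basis of normalized indicator vectors, after division by $\sqrt{n/2}$ and with $t=\sqrt{n-1}$,
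$$\mathcal B=\begin{pmatrix}t&t\\1&1\end{pmatrix},$$
and the lower right entry is missing. The leading right singular vector of $\mathcal B_\Omega$ is $(1,1)/\sqrt2+O(t^{-2})$, so
$$\mathcal X^{(1)}=\begin{pmatrix}t&t\\1/2&1/2\end{pmatrix}+O(1/t).$$
The residual is now concentrated in the lower left entry. Hence
$$\mathcal X^{(2)}=\begin{pmatrix}t&t\\1&1/2\end{pmatrix}+O(1/t).$$
The remaining residual is $O(1/t)$. Apply Lemma 1 with the normalization $p=1$. Every residual has rank at most two, so $\rho_k/\sigma_k\le\sqrt2$, and all later steps together move the iterate by $O(1/t)$. The limit therefore has relative error $(1+o(1))/\sqrt{8n}$.

With high probability, a random sample with $p=1/3$ is contained in this pattern after a permutation of the columns. By Theorem 1, that smaller sample gives error at most $n^{-K}$. Revealing more entries thus raises the error from $n^{-K}$ to order $n^{-1/2}$.

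## V. Conclusion

For noiseless random samples, and under the rank and coherence conditions of Theorem 1, rank-one updating with a loose nuclear norm bound recovers the whole tensor to any polynomial accuracy. It does so although model (1) has minimizers far from the truth. This gives one explanation for the insensitivity to $\beta$ observed in [1]. With exact subproblems, the transition from no recovery to this accuracy occurs at the sample exponent $N/2$.

The constant $C$ grows rapidly with $K$, so the result is asymptotic. We have not determined whether the limit equals $\mathcal B$ exactly. The proof also does not cover Subroutine 1 without refinement when $N\ge3$, or the two-coefficient update of [1, Remark 1], because the contraction in Step 4 needs both (2) and (20).
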